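\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathbf X}
\newcommand{\T}{\mathbf T}
\newcommand{\N}{\mathbf N}
\newcommand{\p}{\mathbf p}
\newcommand{\w}{\mathbf w}
\newcommand{\uL}{\mathbf u_L}
\newcommand{\uR}{\mathbf u_R}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}

\begin{document}

\title{A Short Proof of Dubins' Theorem on the Unit Sphere\\ for Turning Radius at Most One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider shortest paths on the unit sphere with prescribed initial and final positions and headings, under a bound on geodesic curvature. Darbha et al.\ showed that if the tightest turn has radius $r\le\frac12$, then every such path is of type $CGC$ or $CCC$, possibly with arcs missing, where $C$ is a tightest turn and $G$ is an arc of a great circle. We give a short proof of this theorem that includes the abnormal extremals. After Pontryagin's principle has been applied, the main task is to exclude four consecutive turns. We do so without a perturbation expansion: a suitable piece of such a path can be turned end for end, and the resulting path has the same length but violates Pontryagin's principle.
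\end{abstract}

\section{Introduction}

A vehicle that travels over a sphere at constant speed with limited steering follows a path of bounded geodesic curvature. The same equations govern a rigid body that spins steadily about one body axis and is steered at a bounded rate about a perpendicular one. In either setting, one asks for the quickest passage between two configurations. In the plane, Dubins \cite{Dubins} proved that a shortest path has at most three pieces, each a line segment or an arc of minimum radius. Proofs by optimal control can be found in \cite{ST,Kaya}.

On the unit sphere, the answer depends on the radius $r$ of the tightest turn. Monroy-P\'erez \cite{MP} obtained the analogue of Dubins' theorem for $r=\frac1{\sqrt2}$, and Darbha et al.\ \cite{Darbha} obtained it for $0<r\le\frac12$. The hardest step in \cite{Darbha} is the exclusion of four consecutive turns. It expands an equation between products of rotation matrices to second order and evaluates about a dozen coefficients. That paper treats only normal extremals. Kumar et al.\ \cite{Kumar} supplied the abnormal case, simplified the study of extremals with phase portraits, and gave longer lists of candidate paths for $\frac12<r\le\frac{\sqrt3}2$.

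The contribution of this article is a simpler proof of the theorem of \cite{Darbha}. The second-order calculation is replaced by an exact statement: a left--right--left path with arc angles $2x,2y,2z$ ends in the same configuration as the right--left--right path with angles $2z,2y,2x$ whenever
\[
\sin(x-y+z)=4r^2\sin x\sin y\sin z .
\]
The intermediate value theorem locates such a piece inside a four-turn extremal, and the hypothesis on $r$ enters as $4r^2\le1$. Extremals containing a semicircle between two other turns, which include the remaining abnormal ones, are shortened by a single circular arc. The only result from optimal control that we assume is Pontryagin's principle.

Several ingredients have precedents. Lemma \ref{lem:extremals} is a condensed form of the switching-function analysis in \cite{MP,Darbha,Kumar}. Billig \cite[Section 4]{Billig} used quaternions, the identities \eqref{eq:identities}, and replacements of equal cost to bound the number of switchings in a problem with two reversible rotation axes. Disproving optimality by an equally long path that is not an extremal is a device found in \cite{ST}. Obtaining the second path from a symmetry is the method of Maxwell points, applied to elastic curves in \cite{Sachkov} and on $SO(3)$ in \cite{BS}. We have not found the criterion displayed above, or its use for the spherical Dubins problem, in earlier work.

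Section 2 sets up the problem, Section 3 contains the theorem and its entire proof, and Section 4 discusses the restriction on $r$.

\section{Mathematical Formulation}

\subsection{Model}

Let $\X(s)$ be a curve on the unit sphere, parametrized by arc length, and put $\T=\X'$ and $\N=\X\times\T$. Fix $U>0$. The curve is a \emph{path} if $\T$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq:frame}
\X'=\T,\qquad \T'=-\X+u\N,\qquad \N'=-u\T,\qquad |u|\le U.
\end{equation}
The control $u(s)$ is the geodesic curvature, and it is only assumed to be measurable. The \emph{configuration} is the matrix $\mathcal R(s)\in SO(3)$ with columns $\X,\T,\N$. Equations \eqref{eq:frame} say that this frame rotates with angular velocity $u\X+\N$.

A constant control $u$ produces a circle of Euclidean radius $1/\sqrt{1+u^2}$. An arc of positive length is of type $G$ if $u=0$, of type $L$ if $u=U$, and of type $R$ if $u=-U$. Arcs of the last two types are called \emph{turns} and are both denoted by $C$. Their radius is
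\[
r=\frac1{\sqrt{1+U^2}},
\]
and a turn of \emph{angle} $\phi$ has length $r\phi$.

We represent rotations by unit quaternions in the usual way, with $\qi,\qj,\qk$ standing for the body axes $\X,\T,\N$. An arc of length $t$ with constant control $u$ multiplies the configuration on the right by the rotation
\begin{equation}\label{eq:arc}
\exp\bigl(\tfrac t2(u\qi+\qk)\bigr).
\end{equation}
In particular, with the unit vectors $\uL=r(U\qi+\qk)$ and $\uR=r(-U\qi+\qk)$, the turns of angle $2x$ are represented by
\[
L_{2x}=\cos x+\uL\sin x,\qquad R_{2x}=\cos x+\uR\sin x .
\]
A word such as $L_\alpha R_\beta L_\gamma$ denotes both a path and the corresponding product. Two paths with the same initial configuration and the same product have the same final configuration. Setting $c=-\langle\uL,\uR\rangle=1-2r^2$, we have
\begin{equation}\label{eq:identities}
\uL\uR+\uR\uL=2c,\qquad \uL\uR\uL=\uR+2c\,\uL .
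\end{equation}
The second identity is the first multiplied by $\uL$, since $\uL^2=-1$.

\subsection{Shortest path problem formulation}

A path is \emph{optimal} if no shorter path has the same initial and final configurations. We disregard the path of length zero. Since the speed is one, optimal paths are the time-optimal trajectories of \eqref{eq:frame} on $SO(3)$. Every subpath of an optimal path is optimal. A reflection of the sphere preserves optimality and exchanges $L$ with $R$, so it is enough to examine sequences of turns that begin with $L$.

\section{Main Results}

The type of a path lists its maximal arcs in order. An arc is \emph{inner} if it is neither the first nor the last.

\begin{theorem}[\cite{Darbha}; abnormal case in \cite{Kumar}]\label{th:main}
Let $0<r\le\frac12$. Every optimal path is of type $CGC$, $CCC$, $CG$, $GC$, $CC$, $G$ or $C$.
\end{theorem}

The proof has three steps.
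\begin{itemize}
\item Apart from $CGC$ and its subpaths, Pontryagin's principle allows only sequences of turns whose inner arcs share one angle $\beta\in[\pi,2\pi)$ (Lemma \ref{lem:extremals}).
\item If there is an inner arc and $\beta=\pi$, the path can be shortened (Lemma \ref{lem:semicircle}).
\item If there are two inner arcs and $\beta>\pi$, a piece of the path can be reversed so that the inner angles become unequal (Lemmas \ref{lem:reversal} and \ref{lem:four}).
\end{itemize}

\subsection{Application of Pontryagin's principle}

We use the principle in its standard form for time-optimal problems on a manifold \cite[Chapter 12]{AS}. Let $\xi(s)$ be a time-optimal trajectory of a smooth system $\xi'=f(\xi,u)$, $|u|\le U$. Then there are a constant $\lambda\ge0$ and a nowhere vanishing covector $\eta(s)$ along $\xi(s)$ such that
\[
\langle\eta,f(\xi,u)\rangle=\max_{|v|\le U}\langle\eta,f(\xi,v)\rangle=\lambda\quad\text{almost everywhere}.
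\]
Moreover, $\eta$ satisfies the adjoint equation; that is, its pairing with each solution of the equation linearized in $\xi$ is constant. The abnormal case $\lambda=0$ is allowed throughout.

For $\w\in\mathbb R^3$, let $\widehat\w$ be the matrix of the cross product with $\w$. Rotating a whole path does not change its control, so $\widehat\w\mathcal R(s)$ solves the linearized equation for every fixed $\w$. These vectors fill the tangent space of $SO(3)$ at $\mathcal R(s)$. Hence $\langle\eta(s),\widehat\w\mathcal R(s)\rangle=\langle\p,\w\rangle$ for a constant vector $\p\ne0$, and the principle becomes
\begin{equation}\label{eq:pmp}
\langle\p,u\X+\N\rangle=\max_{|v|\le U}\langle\p,v\X+\N\rangle=\lambda .
\end{equation}

\begin{lemma}\label{lem:extremals}
For any $r\in(0,1)$, an optimal path has one of the following forms:
\begin{enumerate}
\item[(i)] $CGC$, possibly with arcs missing;
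\item[(ii)] finitely many turns, alternately $L$ and $R$, whose inner arcs all have the same angle $\beta\in[\pi,2\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\langle\p,\X\rangle$, so that $h'=\langle\p,\T\rangle$. By \eqref{eq:pmp}, $\langle\p,\N\rangle=\lambda-U|h|$, and $u=U\operatorname{sgn}h$ almost everywhere on $\{h\ne0\}$. By \eqref{eq:frame},
\begin{equation}\label{eq:h}
h''=-h+u(\lambda-U|h|)\quad\text{almost everywhere}.
\end{equation}
If $h$ has no zero, the path is a single turn. Otherwise, expanding $\p$ in the frame shows that $|h'|$ has the same value $b=\sqrt{|\p|^2-\lambda^2}$ at every zero of $h$. The numbers $b,\lambda\ge0$ are not both zero.

Consider an interval $(s_1,s_2)$ on which $h\ne0$, with $h(s_1)=h(s_2)=0$. There \eqref{eq:h} reads $|h|''=-|h|/r^2+U\lambda$. With $\phi=(s-s_1)/r$, the solution is
\[
|h|=rb\sin\phi+r^2U\lambda(1-\cos\phi)
=2r\sin\tfrac\phi2\,\bigl(b\cos\tfrac\phi2+rU\lambda\sin\tfrac\phi2\bigr).
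\]
Every such interval is therefore a turn of the same angle $\beta$, the first positive zero of the right-hand side. We have $\beta\in[\pi,2\pi)$ if $b>0$, and $\beta=2\pi$ if $b=0$.

If $b>0$, the zeros of $h$ are simple. They are finite in number and $h$ changes sign across them, which gives (ii).

If $b=0$, no such interval exists, because a full circle could be deleted from the path. So the zero set of $h$ is a point or an interval, with at most one turn on either side. On this set \eqref{eq:h} gives $u\lambda=0$ almost everywhere, and $\lambda>0$. This gives (i).
\end{proof}

\subsection{Non-optimality of paths with an inner semicircle}

\begin{lemma}\label{lem:semicircle}
If $0<r\le\frac12$ and $\alpha,\gamma>0$, then $L_\alpha R_\pi L_\gamma$ is not optimal.
\end{lemma}

\begin{proof}
Take a subpath $q=L_{2x}R_\pi L_{2x}$ with $0<x\le\frac12$. Its length is $r(\pi+4x)$. Put $\varepsilon=2c\sin^2x$, and note that $0<\varepsilon<2x^2$ because $0<c<1$. Since $R_\pi=\uR$, the identities \eqref{eq:identities} give
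\[
q=c\sin2x+\uR+\varepsilon\uL=c\sin 2x+r(1+\varepsilon)(v\qi+\qk),
\qquad v=\frac{\varepsilon-1}{\varepsilon+1}\,U .
\]
The real part of this unit quaternion is positive, so it equals $\cos\theta$ for some $\theta\in(0,\frac\pi2)$. By \eqref{eq:arc}, $q$ also represents a single arc with the admissible control $v\in(-U,U)$ and with length
\[
2r(1+\varepsilon)\frac{\theta}{\sin\theta}\le\pi r(1+\varepsilon)<r(\pi+2\pi x^2)<r(\pi+4x).\qedhere
\]
\end{proof}

\subsection{Non-optimality of $CCCC$ paths}

\begin{lemma}\label{lem:reversal}
If $\sin(x-y+z)=4r^2\sin x\sin y\sin z$, then $L_{2x}R_{2y}L_{2z}=R_{2z}L_{2y}R_{2x}$.
\end{lemma}

\begin{proof}
The linear map that negates $\qi$ and fixes $1,\qj,\qk$ reverses the order of quaternion products and exchanges $\uL$ with $\uR$. It therefore sends $L_{2x}R_{2y}L_{2z}$ to $R_{2z}L_{2y}R_{2x}$, and it suffices to show that
\[
(\cos x+\uL\sin x)(\cos y+\uR\sin y)(\cos z+\uL\sin z)
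\]
has no $\qi$-component. A product of two of the vectors $\uL,\uR$ lies in the span of $1$ and $\qj$. By \eqref{eq:identities}, the $\qi$-components of $\uL$, $\uR$ and $\uL\uR\uL$ are $rU$, $-rU$ and $(1-4r^2)rU$. The component in question is thus $rU$ times
\begin{multline*}
\sin x\cos y\cos z-\cos x\sin y\cos z+\cos x\cos y\sin z+(1-4r^2)\sin x\sin y\sin z\\
=\sin(x-y+z)-4r^2\sin x\sin y\sin z,
\end{multline*}
which is zero by hypothesis.
\end{proof}

\begin{lemma}\label{lem:four}
If $\alpha>0$, $0<\beta<2\pi$ and $2r\sin\frac\beta2<1$, then $L_\alpha R_\beta L_\beta$ is not optimal.
\end{lemma}

\begin{proof}
Write $\beta=2y$. After passing to a subpath, we may assume that $\alpha=2x$ with $0<x<y<\pi$. The function $F(z)=\sin(x-y+z)-4r^2\sin x\sin y\sin z$ satisfies
\[
F(y-x)=-4r^2\sin x\sin y\sin(y-x)<0,\qquad F(y)=(1-4r^2\sin^2y)\sin x>0 .
\]
So $F(z)=0$ for some $z\in(y-x,y)$, and Lemma \ref{lem:reversal} yields
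\[
L_{2x}R_{2y}L_{2y}=(L_{2x}R_{2y}L_{2z})\,L_{2y-2z}=R_{2z}L_{2y}R_{2x}L_{2y-2z}.
\]
The last path has four turns, and its inner angles $2y$ and $2x$ differ. By Lemma \ref{lem:extremals}, it is not optimal. The first path has the same length and the same end configurations, so it is not optimal either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:extremals}, an optimal path whose type is not listed consists of at least four turns. Up to reflection, it begins with $L_\alpha R_\beta L_\beta$, where $\alpha>0$ and $\pi\le\beta<2\pi$. Lemma \ref{lem:semicircle} excludes $\beta=\pi$. If $\beta>\pi$, then $2r\sin\frac\beta2<2r\le1$, and Lemma \ref{lem:four} gives a contradiction.
\end{proof}

\section{Results and Conclusions}

For $0<r\le\frac12$, the classification of optimal paths has been reduced to Pontryagin's principle and two products of three quaternions. In this range, Lemmas \ref{lem:extremals} and \ref{lem:semicircle} also recover the fact that the middle arc of an optimal $CCC$ path has angle strictly between $\pi$ and $2\pi$.

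Lemma \ref{lem:reversal} has a simple planar limit. As $r\to0$, its hypothesis becomes $\sin(x-y+z)=0$, which says that the piece starts and ends with the same heading. A half-turn about the midpoint of the chord then turns the piece end for end. The term $4r^2\sin x\sin y\sin z$ is the exact correction for the curvature of the sphere.

Lemmas \ref{lem:extremals}, \ref{lem:reversal} and \ref{lem:four} hold for every $r\in(0,1)$. They show that the common inner angle of an optimal path with four or more arcs must satisfy $\sin\frac\beta2\ge\frac1{2r}$, which explains the value $\frac12$ in the theorem. This agrees with \cite{Darbha}, where $1-4r^2\sin^2\frac\beta2$ arises as the Taylor coefficient $a_2$ and decides the sign of the second-order term. We do not attempt a classification for $r>\frac12$; see \cite{Kumar} for $r\le\frac{\sqrt3}2$.

\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

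\bibitem{BS} I.~Yu. Beschastnyi and Yu.~L. Sachkov. Sub-Riemannian and almost-Riemannian geodesics on $SO(3)$ and $S^2$. arXiv:1409.1559, 2014.

\bibitem{Billig} Y.~Billig. Optimal attitude control with two rotation axes. arXiv:1409.3102, 2014.

\bibitem{Darbha} S.~Darbha, A.~Pavan, K.~R. Rajagopal, S.~Rathinam, D.~W. Casbeer, and S.~G. Manyam. Optimal geodesic curvature constrained Dubins' paths on a sphere. arXiv:2203.16426, 2022.

\bibitem{Dubins} L.~E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. \emph{American Journal of Mathematics}, 79:497--516, 1957.

\bibitem{Kaya} C.~Y. Kaya. Markov--Dubins path via optimal control theory. arXiv:1704.04895, 2017.

\bibitem{Kumar} D.~P. Kumar, S.~Darbha, S.~G. Manyam, and D.~W. Casbeer. A new approach to motion planning in 3D for a Dubins vehicle: special case on a sphere. arXiv:2504.01215, 2025.

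\bibitem{MP} F.~Monroy-P\'erez. Non-Euclidean Dubins' problem. \emph{Journal of Dynamical and Control Systems}, 4:249--272, 1998.

\bibitem{Sachkov} Yu.~L. Sachkov. Maxwell strata in the Euler elastic problem. \emph{Journal of Dynamical and Control Systems}, 14:169--234, 2008.

\bibitem{ST} H.~J. Sussmann and G.~Tang. Shortest paths for the Reeds--Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control. Technical Report 91-10, Rutgers Center for Systems and Control, 1991.

\end{thebibliography}

\end{document}
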